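# Minimax Moment-Based Sampling Strategies for Ordinal Optimization

Claude

*Autonomous unpublished manuscript*

We consider the problem of dividing a sampling budget among $k$ systems in order to select the one with the largest mean, using only a few moments of each distribution. Shin, Broadie, and Zeevi (2018) state that the optimal allocation for normal systems becomes efficient for general systems as the gap $\delta$ between the two largest means vanishes. We show that this can fail when $k\ge3$, even for exponential systems, and we determine what moment-based allocations can achieve. A tuning-free modification of their allocation loses at most an $O(\sqrt k\,\delta)$ fraction of the optimal large deviations rate, whatever the other gaps are. No two-moment rule improves on this order. We also find the exact first-order minimax loss for every vector of means and variances, and an allocation that attains it. A third moment lowers the worst-case loss to order $k\delta^2$, and no fixed number of further moments improves that order.

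*Key words:* ranking and selection; large deviations; two-moment approximation; minimax efficiency

## 1. Introduction

Given $k$ stochastic systems and a fixed number of samples, a decision maker wishes to find the system with the largest mean. Under light tails, sampling in fixed proportions $\boldsymbol\alpha$ makes the probability of false selection decay exponentially, at a rate $\rho(\boldsymbol\alpha)$ identified by Glynn and Juneja (2004). Its maximum $\rho^*$ is the standard benchmark for an allocation. Computing the maximizer requires every cumulant generating function, and these are hard to estimate (Glynn and Juneja 2015).

Shin et al. (2018) instead use the allocation $\boldsymbol\alpha^G$ that would be optimal for normal systems with the same means and variances. Their Welch Divergence (WD) policy converges to $\boldsymbol\alpha^G$. Their Theorem 2 asserts that $\rho(\boldsymbol\alpha^G)/\rho^*\to1$ as the gap $\delta$ between the two largest means tends to zero. The theorem gives no rate and no dependence on $k$, and it does not address whether two moments can be put to better use.

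This paper replaces that theorem with matching upper and lower bounds. Our contributions are the following.

(i) We compute the limit of $\rho(\boldsymbol\alpha^G)/\rho^*$ when only some of the gaps close. With three exponential systems it can be arbitrarily near zero, so the assertion above is false as stated (Proposition 1).

(ii) We propose a hedged allocation that uses the same inputs as $\boldsymbol\alpha^G$, and a policy that converges to it. Its loss of efficiency obeys an explicit nonasymptotic bound of order $\sqrt k\,\delta$ (Theorems 1 and 2).

(iii) For every vector of means and variances, we find to first order the smallest loss that a two-moment rule can guarantee, and a rule that attains it (Theorem 3).

(iv) For $k\ge3$, we determine the order of the minimax loss for every number of moments (Theorem 4).

| Allocation | Worst-case loss for $k\ge3$ |
|---|---|
| $\boldsymbol\alpha^G$ | does not vanish as $\delta\to0$ |
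| Hedged allocation, or the best two-moment rule | of order $\min\{1,\sqrt k\,\delta\}$ |
| Best rule using $m\ge3$ moments | of order $\min\{1,k\delta^2\}$ |

On the theoretical side, these results show that moment-based rules can be uniformly efficient if and only if $k\delta^2\to0$. On the practical side, the repair to WD is a single mixing step.

In §2 we review related work, and in §3 we formulate the problem. In §4 we explain why $\boldsymbol\alpha^G$ fails and introduce the hedged policy. The main results are in §5, and §6 concludes. Appendix A proves the main results and Appendix B proves the auxiliary lemmas.

## 2. Literature Review

### 2.1. Fixed Budget Setting

Allocations based on normal theory are widely used, notably the OCBA rule of Chen et al. (2000). Glynn and Juneja (2004) observe that such allocations can be far from optimal for other distributions. When the parametric family is known, Chen and Ryzhov (2023) learn the optimal proportions sequentially. We assume no such family and ask how much efficiency moments alone can secure. The closest work is Shin et al. (2018), whose criterion we adopt. We are not aware of earlier minimax bounds for this question.

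Pasupathy et al. (2015) show that, with many systems, the optimal share of an inferior system is inversely proportional to its rate function evaluated at the best mean. Our counterexample rests on the same mechanism, brought about by a small $\delta$ rather than a large $k$. Kato et al. (2022) study small gaps with two systems, where this effect is absent. Shi et al. (2024) expand the probability of correct selection in the budget, whereas our expansions are in the gaps.

A separate literature shows that converging to good proportions does not give an adaptive policy the corresponding error exponent. See Wu and Zhou (2018) and Li and Wan (2026). Goldberger (2026) proves that, for $k\ge3$ systems from a one-parameter exponential family, no policy attains $\rho^*$ on every instance. Li and Wan mix the target with equal allocation to restore exponential decay under adaptive sampling. We use a mixture of the same form against misspecified tails, with a weight that vanishes with $\delta$ at the minimax rate.

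### 2.2. Fixed Confidence Setting

Dong and Zhu (2017) compare several asymptotic regimes for choosing sample sizes under general distributions, and discuss the effect of skewness on the error probability. Garivier and Kaufmann (2016) combine tracking of an estimated allocation with forced exploration. Our policy borrows their tracking rule.

## 3. Problem Formulation

### 3.1. Policy Preliminaries

A configuration $F=(F_1,\dots,F_k)$ consists of $k\ge2$ distributions with means $\mu_j$ and standard deviations $\sigma_j\in(0,\infty)$. All observations are independent. We label the systems so that $\mu_1>\mu_2\ge\dots\ge\mu_k$, and put $d_j=\mu_1-\mu_j$ and $\delta=d_2$.

A policy samples one system per stage, based on past observations. After $t$ stages, $N_{jt}$ is the number of samples from system $j$ and $\alpha_{jt}=N_{jt}/t$. We write $|\boldsymbol x|=\sum_i x_i$ and $a_+=\max\{a,0\}$. An *allocation* is a vector $\boldsymbol\alpha\in(0,\infty)^k$ with $|\boldsymbol\alpha|=1$.

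### 3.2. Large Deviations Preliminaries

For $X_j\sim F_j$, let $Y_1=(\mu_1-X_1)/\sigma_1$ and $Y_j=(X_j-\mu_j)/\sigma_j$ for $j\ge2$. With these signs, large values of any $Y_j$ favor a false selection. Define
$$
\gamma_j=\mathsf E Y_j^3,\qquad \Lambda_j(\theta)=\log\mathsf Ee^{\theta Y_j},\qquad J_j(u)=\sup_{\theta\ge0}\{\theta u-\Lambda_j(\theta)\}\quad(u\ge0).
$$
For $b\ge1$, let $\mathcal B_b$ be the set of laws with mean zero and variance one that satisfy Bernstein's condition
$$
\mathsf E|Y|^p\le \tfrac12\,p!\,b^{p-2},\qquad p=3,4,\dots\tag{1}
$$

**Assumption 1.** *The law of each $Y_j$ belongs to $\mathcal B_b$.*

This assumption is in force throughout. It holds for some $b$ whenever the moment generating functions are finite near zero. Normal and exponential systems satisfy it with $b=1$.

For $\boldsymbol x\in(0,\infty)^k$, define
$$
G_j(\boldsymbol x)=\inf\{x_1J_1(u)+x_jJ_j(v):u,v\ge0,\ \sigma_1u+\sigma_jv=d_j\},\qquad \rho(\boldsymbol x)=\min_{j\ge2}G_j(\boldsymbol x).\tag{2}
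$$
Suppose we sample in proportions $\boldsymbol\alpha$ and select the largest sample mean. Glynn and Juneja (2004) show that the probability of false selection with budget $T$ is $e^{-T\rho(\boldsymbol\alpha)+o(T)}$. Their *regularity condition*, which is Assumption 1 of Shin et al., is that $[\mu_k,\mu_1]$ lies in the interior of the range of the derivative of the cumulant generating function of each $X_j$. Our bounds on $\rho$ do not need this condition.

The functions in (2) are concave, nondecreasing and homogeneous of degree one. Hence the supremum $\rho^*$ of $\rho$ over allocations satisfies
$$
1/\rho^*=\inf\{|\boldsymbol x|:\rho(\boldsymbol x)\ge1\}.\tag{3}
$$
We call $\boldsymbol x$ *feasible* for $F$ if $\rho(\boldsymbol x)\ge1$. We attach an index $F$ when several configurations are in play.

### 3.3. Problem Formulation

The *loss* of an allocation is
$$
\ell_F(\boldsymbol\alpha)=1-\rho(\boldsymbol\alpha)/\rho^*.
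$$
If $\rho^*=\infty$, every allocation has infinite rate and we set the loss to zero. The relative efficiency of a policy, as defined by Shin et al., is $\mathcal R_T=1-\ell_F(\boldsymbol\alpha_T)$.

**Definition 1 (Minimax loss).** An *$m$-moment rule* maps the first $m$ moments of the $k$ systems to an allocation. The minimax loss $\mathcal L_m(k,\delta)$ is the infimum, over such rules, of the supremum of the loss over all configurations with $k$ systems, unit variances and $d_2=\delta$ that satisfy Assumption 1.

## 4. A Hedged Two-Moment Approximation and the Proposed Policy

### 4.1. Motivation

For normal systems $J_j(u)=u^2/2$, and $\rho$ becomes
$$
\rho^G(\boldsymbol x)=\min_{j\ge2}\frac{d_j^2}{2(\sigma_1^2/x_1+\sigma_j^2/x_j)}.
$$
This function has a unique maximizing allocation $\boldsymbol\alpha^G$. With $\rho_0=\rho^G(\boldsymbol\alpha^G)$, it satisfies
$$
\frac{\sigma_1^2}{\alpha_1^G}+\frac{\sigma_j^2}{\alpha_j^G}=\frac{d_j^2}{2\rho_0}\quad(j\ge2),\qquad \Big(\frac{\alpha_1^G}{\sigma_1}\Big)^2=\sum_{j\ge2}\Big(\frac{\alpha_j^G}{\sigma_j}\Big)^2;\tag{4}
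$$
see Glynn and Juneja (2004, Theorem 1) and Shin et al. (2018, Proposition 2).

**Proposition 1 (Limiting efficiency of $\boldsymbol\alpha^G$).** *Fix $k$ and the laws of $Y_1,\dots,Y_k$. Consider a sequence of configurations along which $\delta\to0$ and each $\sigma_j$ has a positive finite limit. Suppose that, for $j\ge 2$, $d_j/\sigma_j\to z_j\in[0,\infty)$ and $J_j$ is finite near $z_j$. Then*
$$
\frac{\rho(\boldsymbol\alpha^G)}{\rho^*}\to\min\Big\{1,\ \min_{j:\,z_j>0}\frac{2J_j(z_j)}{z_j^2}\Big\}.\tag{5}
$$

**Example 1 (Exponential systems).** Take three exponential systems with means $1$, $1-\delta$ and $\nu$, where $\nu\in(0,1)$ is fixed. The regularity condition holds, and the standard deviations lie in $[\nu,1]$. These are the hypotheses of Theorem 2 of Shin et al.

Here $J_3(z)=z-\log(1+z)$ and $z_3=(1-\nu)/\nu$. The limit in (5) is $2(1-\log2)\approx0.61$ for $\nu=1/2$ and about $0.17$ for $\nu=1/10$. It tends to zero as $\nu\to0$.

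The proof in Shin et al. expands $\rho$ at a fixed allocation, where only the closest competitors matter. But $\boldsymbol\alpha^G$ varies with $\delta$. It gives a distant system a share of order $\delta^2$, which is just enough if that system is normal. The chance that such a system overtakes the best is governed by a deviation of fixed size, and two moments do not determine its rate.

### 4.2. A Hedged Two-Moment Approximation

We protect every system with a small common share. Define
$$
\eta=\sqrt{k\rho_0},\qquad \alpha_j^H=\frac{\alpha_j^G+\eta/k}{1+\eta}.\tag{6}
$$
The allocation $\boldsymbol\alpha^H$ depends only on the means and variances. In particular, it does not involve $b$. Since $\sigma_1^2/\alpha_1+\sigma_2^2/\alpha_2\ge(\sigma_1+\sigma_2)^2$ for every allocation,
$$
\eta\le\sqrt{k/2}\;\frac{\delta}{\sigma_1+\sigma_2}.\tag{7}
$$

### 4.3. Hedged Welch Divergence Policy

Let $\hat{\boldsymbol\alpha}_t$ be (6) evaluated at the sample means and variances, with the current leader in the role of system 1. If the lead is tied or some sample variance is zero, let $\hat{\boldsymbol\alpha}_t$ be the equal allocation.

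> **Algorithm 1 (Hedged Welch Divergence, HWD).**
>
> *(Initialization)* Sample each system once. Then, for $t=k,\dots,T-1$:
>
> *(Exploration)* If $\min_jN_{jt}<\sqrt t$, sample a system with the fewest samples.
>
> *(Tracking)* Otherwise, sample a system that maximizes $\hat\alpha_{jt}-\alpha_{jt}$.

## 5. Main Theoretical Results and Qualitative Insights

### 5.1. Main Theoretical Results

Theorem 1 reduces the analysis of HWD to that of $\boldsymbol\alpha^H$, and Theorem 2 bounds the loss of $\boldsymbol\alpha^H$. Theorems 3 and 4 identify the best possible guarantees, first for given means and variances and then in the worst case.

**Theorem 1 (Asymptotic performance of HWD).** *Under HWD, $\boldsymbol\alpha_T\to\boldsymbol\alpha^H$ almost surely, and $\mathsf E[\mathcal R_T]\to1-\ell_F(\boldsymbol\alpha^H)$ as $T\to\infty$.*

**Theorem 2 (Validity of the hedged approximation).** *For every $k\ge2$ and every configuration satisfying Assumption 1,*
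$$
\frac{\rho_0}{(1+\eta)(1+b^2\eta/2)}\le\rho(\boldsymbol\alpha^H)\le\rho^*\le\frac{\rho_0}{(1-13b\eta)_+^2},\tag{8}
$$
*where the last bound is infinite if $13b\eta\ge1$. Consequently,*
$$
\ell_F(\boldsymbol\alpha^H)\le28\,b^2\eta\le20\,b^2\,\frac{\sqrt k\,\delta}{\sigma_1+\sigma_2}.\tag{9}
$$

Thus the conclusion sought by Shin et al. holds for $\boldsymbol\alpha^H$, with a rate and with no condition on the other gaps or variances.

The next theorem needs more notation. For $j\ge2$, put
$$
p_j=\frac{2\rho_0\sigma_1^2}{\alpha_1^Gd_j^2},\qquad q_j=1-p_j,\qquad \lambda_j=\frac{\alpha_j^G}{q_j},\qquad A_j=\frac{p_j^2d_j}{3\sigma_1},\qquad B_j=\frac{q_j^2d_j}{3\sigma_j}.
$$
Here $p_j$ and $q_j$ are the shares of systems 1 and $j$ in the variance of their estimated difference under $\boldsymbol\alpha^G$. The weights $\lambda_j$ sum to one (see (A.1)). For a vector $\boldsymbol h=(h_j)_{j\ge2}$, write $\bar h=\sum_j\lambda_jh_j$. Given a constant $C_0>0$, let $\boldsymbol\alpha[\boldsymbol h]$ be the allocation with coordinates proportional to
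$$
\alpha_1^G+C_0\rho_0\quad\text{and}\quad(\alpha_j^G+\lambda_jh_j)_++C_0\rho_0\quad(j\ge2).
$$

**Theorem 3 (Exact first-order minimax loss).** *Suppose $\sigma_j\in[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ for all $j$. There is a $C_0$ for which the following hold. Both $C_0$ and the implied constants depend only on $b$ and $\sigma_{\max}/\sigma_{\min}$, and not on $k$ or the gaps.*

*(i) Let $e_j=\gamma_1A_j+\gamma_jB_j$. Then $\rho_0/\rho^*=1+\bar e+O(\eta^2)$, and the three-moment allocation $\boldsymbol\alpha[\boldsymbol e]$ has loss $O(\eta^2)$.*

*(ii) Let $\mathcal P\subset\mathcal B_b$ be nonempty and closed under $Y\mapsto-Y$, and let $\gamma$ be the supremum of $\mathsf EY^3$ over $\mathcal P$. Let $F$ range over the configurations with the given means and variances in which every $Y_j$ has its law in $\mathcal P$. Then*
$$
\inf_{\boldsymbol\alpha}\sup_F\ell_F(\boldsymbol\alpha)=\gamma\sum_{j\ge2}\lambda_j\big\{2(1-\lambda_j)B_j+|A_j-\bar A|\big\}+O(\eta^2).\tag{10}
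$$
*The infimum is attained up to $O(\eta^2)$ by $\boldsymbol\alpha[\boldsymbol L]$, where $L_j=\gamma\{|A_j-\bar A|+(1-2\lambda_j)B_j+\bar B\}$.*

Let $\gamma^{(b)}$ be the supremum of $\mathsf EY^3$ over $\mathcal B_b$. The exponential law and (1) give $2\le\gamma^{(b)}\le3b$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Theorem 4 (The value of each moment).** *Let $k\ge3$ and $0<\delta\le1/2$. The following hold with constants that depend only on $b$ and $m$.*

*(i) There is a number $\kappa_k$, depending only on $k$, with $|\kappa_k-\sqrt k/6|\le1/2$ and*
$$
\mathcal L_2(k,\delta)=\gamma^{(b)}\kappa_k\,\delta+O(k\delta^2).
$$
*Moreover, $\mathcal L_2(k,\delta)\asymp\min\{1,\sqrt k\,\delta\}$.*

*(ii) For every $m\ge3$, $\mathcal L_m(k,\delta)\asymp\min\{1,k\delta^2\}$.*

### 5.2. Qualitative Insights

The leading term in (10) vanishes when $k=2$, and it is positive when $k\ge3$ and $\gamma>0$. With a single competitor, $\rho^G$ is smooth at its maximum, so small errors in the allocation have a second-order cost. With several competitors, the maximum sits at a kink. The competitor whose tail is most underestimated then sets the rate.

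The two orders in Theorem 4 come from different competitors. For two-moment rules, the hardest ones lie at distance about $\sqrt k\,\delta/2$ from the best. Together they consume about half the budget, and their unknown skewness changes their needs by a fraction of order $\sqrt k\,\delta$. Once skewness is known, the hardest competitors lie at a fixed distance. Each needs a share of order $\delta^2$, and finitely many moments leave that share uncertain by a constant factor.

When $\eta$ is not small, the best guarantee still has a simple description, for any kind of partial information about each system.

**Proposition 2 (Any number of systems).** *Fix the means and variances, and nonempty sets $\mathcal P_1,\dots,\mathcal P_k\subset\mathcal B_b$. Let $F$ range over the configurations in which each $Y_j$ has its law in $\mathcal P_j$. Put $\rho_-=\sup_{\boldsymbol\alpha}\inf_F\rho_F(\boldsymbol\alpha)$ and $\rho_+=\sup_F\rho_F^*$. If $\rho_+<\infty$, then*
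$$
\frac{\rho_-}{\rho_+}\le\sup_{\boldsymbol\alpha}\inf_F\frac{\rho_F(\boldsymbol\alpha)}{\rho_F^*}\le\big(1+20b\sqrt{\rho_+}\big)^2\,\frac{\rho_-}{\rho_+}.
$$

Applying (8) to systems 1 and 2 alone gives $\sqrt{\rho_+}=O(\delta)$ as $\delta\to0$ with $\sigma_1,\sigma_2$ fixed. The two bounds therefore agree up to a factor $1+O(\delta)$, uniformly in $k$.

**Remark 1 (When hedging is unnecessary).** Coordinatewise, $\boldsymbol\alpha^H\le(1+\xi)\boldsymbol\alpha^G$ with $\xi=\eta/(k\min_j\alpha_j^G)$. Hence $\ell_F(\boldsymbol\alpha^G)\le28b^2\eta+\xi$. For fixed $k$ and $b$, this recovers the assertion of Shin et al., with rate $O(\delta)$, whenever the shares $\alpha_j^G$ stay away from zero.

**Remark 2 (Tail control is necessary).** Shin et al. impose no tail bound that is uniform over configurations. Without one, no two-moment rule can guarantee a loss below $1/2$, even for $k=2$ with unit variances.

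To see this, suppose by symmetry that $\alpha_2\le1/2$. Let $Y_1$ be normal and let $Y_2$ be a standardized gamma variable with shape $a$. The regularity condition holds, and $J_2(v)=\sqrt a\,v-a\log(1+v/\sqrt a)$. Then $\rho(\boldsymbol\alpha)\le\alpha_2J_2(\delta)\le\sqrt a\,\delta/2$. For fixed $\epsilon\in(0,1)$, the inequality $\epsilon u^2/2-\sqrt a\,u\ge-a/(2\epsilon)$ gives
$$
\rho(\epsilon,1-\epsilon)\ge(1-\epsilon)\sqrt a\,\delta-O(a\log(1/a)).
$$
Now let $a\to0$ and then $\epsilon\to0$.

## 6. Concluding Remarks

A small gap at the top does not by itself justify the normal allocation. It does justify a two-moment allocation, once a fraction of order $\sqrt{k\rho_0}$ of the budget is spread evenly. For $k\ge3$, the resulting worst-case loss has the smallest order possible with two moments.

As in Shin et al., our criterion evaluates the static rate function at the allocation that a policy produces. We make no claim about the error exponent of HWD itself, for the reasons given in §2.1. The numerical constants in Theorem 2 have not been optimized, and we have not studied finite-budget performance.

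# Appendices

## A. Proofs for Main Results

Put $M=1/\rho_0$ and $\boldsymbol n=M\boldsymbol\alpha^G$. Then $\rho^G(\boldsymbol n)=1$, $|\boldsymbol n|=M$ and $k=M\eta^2$. The lemmas stated here are proved in Appendix B.

**Proof of Theorem 1.** If $\min_jN_{jt}$ stayed bounded, every sufficiently late stage would be an exploration stage. Any $k$ consecutive exploration stages raise the minimum, which is a contradiction. So every $N_{jt}\to\infty$, and the sample moments converge almost surely.

By uniqueness and the maximum theorem, $\boldsymbol\alpha^G$ and $\rho_0$ are continuous in the means and variances wherever the best system is unique. Hence $\hat{\boldsymbol\alpha}_t\to\boldsymbol\alpha^H$ almost surely.

Fix such a sample path and $\epsilon>0$. Choose $t_0\ge k$ with $\hat\alpha_{jt}\le\alpha_j^H+\epsilon$ for all $j$ and $t\ge t_0$. The differences $\hat\alpha_{jt}-\alpha_{jt}$ sum to zero, so system $j$ is sampled next only if $N_{jt}<\sqrt t$ or $\alpha_{jt}\le\hat\alpha_{jt}$. Therefore
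$$
N_{jT}\le1+\max\{t_0,\sqrt T,(\alpha_j^H+\epsilon)T\}.
$$
Thus $\limsup_T\alpha_{jT}\le\alpha_j^H$ for every $j$. Both vectors sum to one, so $\boldsymbol\alpha_T\to\boldsymbol\alpha^H$.

If $\rho^*<\infty$, the concave function $\rho$ is finite and hence continuous on $(0,\infty)^k$. Bounded convergence gives the second claim. If $\rho^*=\infty$, that claim is trivial. $\square$

The next two lemmas show that a safety margin of square-root size compensates for any change of distribution within $\mathcal B_b$. We use the convention $\infty^{-1/2}=0$.

**Lemma A.1.** *If $J$ is the rate function of a law in $\mathcal B_b$, then for all $u>0$,*
$$
J(u)\ge\frac{u^2}{2(1+bu)}\qquad\text{and}\qquad\frac1u-9b\le\frac1{\sqrt{2J(u)}}\le\frac1u+\frac b2.
$$

**Lemma A.2.** *Let $F$ and $\tilde F$ have the same means and variances. Suppose $\tilde J_i^{-1/2}\le J_i^{-1/2}+c_i$ on $(0,\infty)$ for each $i$, where $c_i\ge0$. If $\boldsymbol x$ is feasible for $F$, then the vector with coordinates $(\sqrt{x_i}+c_i)^2$ is feasible for $\tilde F$. Moreover,*
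$$
(\rho^*_{\tilde F})^{-1/2}\le(\rho_F^*)^{-1/2}+\Big(\sum_ic_i^2\Big)^{1/2}.
$$
*One may take $c_i=b/\sqrt2$ if $F_i$ is normal, $c_i=13b$ if $\tilde F_i$ is normal, and $c_i=14b$ in all cases.*

**Proof of Theorem 2.** The vector $\boldsymbol n$ is feasible for the normal configuration. By Lemma A.2, the vector with coordinates $(\sqrt{n_i}+b/\sqrt2)^2$ is feasible for $F$. By the Cauchy–Schwarz inequality and the identity $1/\eta=M\eta/k$,
$$
\Big(\sqrt{n_i}+\frac b{\sqrt2}\Big)^2\le\Big(n_i+\frac1\eta\Big)\Big(1+\frac{b^2\eta}2\Big)=M(1+\eta)\Big(1+\frac{b^2\eta}2\Big)\alpha_i^H.
$$
Monotonicity and homogeneity of $\rho$ give the first inequality in (8).

Lemma A.2 with $\tilde F$ normal gives $\rho_0^{-1/2}\le(\rho^*)^{-1/2}+13b\sqrt k$, which is the last inequality in (8). It follows that
$$
\ell_F(\boldsymbol\alpha^H)\le(26b+1+b^2/2)\eta\le28b^2\eta.
$$
Together with (7), this proves (9). $\square$

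**Proof of Proposition 1.** By (7) and (8), $\rho^*/\rho_0\to1$. Since $\rho(\boldsymbol n)=\rho(\boldsymbol\alpha^G)/\rho_0$, we have $\limsup\rho(\boldsymbol n)\le1$, and it suffices to find the limit of $\min\{1,\rho(\boldsymbol n)\}$. By (4), $n_1\ge2\sigma_1^2/\delta^2\to\infty$.

If $z_j=0$, then $n_j\ge2\sigma_j^2/d_j^2\to\infty$. Lemma A.2 gives
$$
G_j(\boldsymbol n)\max_{i\in\{1,j\}}\big(1+b/\sqrt{2n_i}\big)^2\ge1,
$$
so $\liminf G_j(\boldsymbol n)\ge1$.

If $z_j>0$, then $n_j\to2/z_j^2$ by (4). For small $\epsilon>0$, (2) gives
$$
\min\{n_1J_1(\epsilon\sigma_j/\sigma_1),\ n_jJ_j(d_j/\sigma_j-\epsilon)\}\le G_j(\boldsymbol n)\le n_jJ_j(d_j/\sigma_j).
$$
The first term in the minimum diverges, and the convex function $J_j$ is continuous near $z_j$. Hence $G_j(\boldsymbol n)\to2J_j(z_j)/z_j^2$. Taking the minimum over $j$ proves (5). $\square$

For Theorem 3, rescale so that $\sigma_j\in[1,s]$, where $s=\sigma_{\max}/\sigma_{\min}$. This changes none of the quantities in the theorem. Constants denoted $C$ depend only on $b$ and $s$, and may change from line to line. Until the end of the proof of Theorem 3, all configurations have the given means and variances.

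Put $w_j=n_j/q_j=M\lambda_j$. The first part of (4) gives $n_1p_j=2\sigma_1^2/d_j^2$ and $n_jq_j=2\sigma_j^2/d_j^2$. Hence $p_j/q_j=\sigma_1^2n_j/(\sigma_j^2n_1)$. The second part of (4) then gives
$$
\sum_{j\ge2}w_jp_j=n_1,\qquad\sum_{j\ge2}w_j=M,\qquad\frac{p_j}{q_j}\le\frac{\sigma_1}{\sigma_j}.\tag{A.1}
$$
In particular, $q_j\ge1/(1+s)$ and $w_jd_j^2=2\sigma_j^2/q_j^2\le C$. It follows that
$$
\sum_j\lambda_jd_j\le\Big(\sum_j\lambda_jd_j^2\Big)^{1/2}\le C\eta.
$$
Since $|\gamma_i|\le3b$, there is a constant $K=K(b,s)$ such that
$$
|e_j|,\ |L_j|\le K(d_j+\eta),\qquad|\bar e|,\ |\bar L|\le K\eta.\tag{A.2}
$$

We need an expansion of $G_j$ that is uniform over all gaps, a lower bound derived from it, and a matching construction.

**Lemma A.3.** *For $\boldsymbol x\in(0,\infty)^k$ and $j\ge2$, let $y_j=p_jn_1/x_1$ and $y_j'=q_jn_j/x_j$. Then*
$$
\Big|\frac1{G_j(\boldsymbol x)}-(y_j+y_j')-e_j\Big|\le Cd_j\big(|y_j-p_j|+|y_j'-q_j|\big)+Cd_j^2(y_j+y_j').
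$$

**Lemma A.4.** *Suppose $\rho_F(\boldsymbol x)\ge1/2$ for some $F$. Then, for any configurations $F^2,\dots,F^k$,*
$$
|\boldsymbol x|+\sum_{j\ge2}w_j\Big(\frac1{G_j^{F^j}(\boldsymbol x)}-e_j^{F^j}\Big)\ge2M-Ck.
$$

**Lemma A.5.** *There are $C_0,\eta_0>0$, depending only on $b$ and $s$, with the following property. Suppose $\eta\le\eta_0$ and $|h_j|\le K(d_j+\eta)$ for all $j\ge2$. Let $x_1=n_1+C_0$ and $x_j=(n_j+w_jh_j)_++C_0$, so that $\boldsymbol x/|\boldsymbol x|=\boldsymbol\alpha[\boldsymbol h]$. Then $|\boldsymbol x|\le M(1+\bar h+C\eta^2)$. Moreover, for every configuration and every $j\ge2$,*
$$
1/G_j(\boldsymbol x)\le\max\{1/2,\ 1+e_j-h_j+C\eta^2\}.
$$

**Proof of Theorem 3.** If $\eta$ exceeds a fixed positive constant, all claims follow from (8), (A.2) and $0\le\ell_F\le1$. So we may assume that $\eta$ is sufficiently small.

*Part (i).* Let $\boldsymbol x$ be feasible for $F$, and apply Lemma A.4 with every $F^j=F$. This gives $|\boldsymbol x|+M-M\bar e\ge2M-Ck$. By (3),
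$$
1/\rho^*\ge M(1+\bar e-C\eta^2).
$$
Lemma A.5 with $\boldsymbol h=\boldsymbol e$ gives
$$
1/\rho^*\le1/\rho(\boldsymbol\alpha[\boldsymbol e])\le M(1+\bar e+C\eta^2).
$$
These two displays prove (i).

*Part (ii), upper bound.* We have
$$
e_j-\bar e=\gamma_1(A_j-\bar A)+\gamma_j(1-\lambda_j)B_j-\sum_{i\ne1,j}\gamma_i\lambda_iB_i.
$$
The $\gamma_i$ vary independently, each with supremum $\gamma$ and infimum $-\gamma$. Therefore
$$
\sup_F\,(e_j^F-\bar e^F)=L_j.\tag{A.3}
$$
Averaging the definition of $L_j$ with weights $\lambda_j$ shows that $\bar L$ is the leading term in (10).

Apply Lemma A.5 with $\boldsymbol h=\boldsymbol L$. By (A.3), $e_j^F-L_j\le\bar e^F$ for all $j$ and $F$. Hence
$$
1/\rho_F(\boldsymbol\alpha[\boldsymbol L])\le M(1+\bar L+C\eta^2)(1+\bar e^F+C\eta^2).
$$
With part (i), this gives $\ell_F(\boldsymbol\alpha[\boldsymbol L])\le\bar L+C\eta^2$ for every $F$.

*Part (ii), lower bound.* Fix $\boldsymbol\alpha$ and let $\ell=\sup_F\ell_F(\boldsymbol\alpha)$. We may assume $\ell\le\bar L\le K\eta$. Put $\boldsymbol x=M\boldsymbol\alpha$. By part (i), for every $F$ and $j$,
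$$
\frac1{G_j^F(\boldsymbol x)}\le\frac1{M(1-\ell)\rho_F^*}\le1+\bar e^F+\ell+C\eta^2\le2.
$$
By (A.3), choose $F^j$ with $e_j^{F^j}-\bar e^{F^j}\ge L_j-\eta^2$. Lemma A.4 yields
$$
M+\sum_jw_j(1+\ell-L_j+C\eta^2)\ge2M-Ck.
$$
Dividing by $M$ gives $\ell\ge\bar L-C\eta^2$. $\square$

**Proof of Theorem 4.** With unit variances, (7) gives $\eta^2\le k\delta^2/8$. We prove (ii) first.

*Part (ii).* The upper bound follows from Theorem 3(i). For the lower bound, we perturb the normal density by a Legendre polynomial, a known moment-matching device (see, e.g., Diakonikolas et al. 2017). Let $\phi$ be the standard normal density, let $P_{m+1}$ be the Legendre polynomial of degree $m+1$, and let $Q$ have density
$$
\phi(y)+\tfrac15P_{m+1}(y)\mathbf 1\{|y|\le1\}.
$$
This density is positive, because $|P_{m+1}|\le1$ on $[-1,1]$ and $\phi(1)>1/5$. By orthogonality, $Q$ has the normal moments of orders $0,\dots,m$. For $p\ge3$, its $p$th absolute moment is at most $(p-1)!!+2/5\le p!/2$, so $Q\in\mathcal B_1$.

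By Rodrigues' formula and integration by parts, the moment generating function of $Q$ is
$$
e^{\theta^2/2}+\frac{\theta^{m+1}}{5\cdot2^{m+1}(m+1)!}\int_{-1}^1e^{\theta y}(1-y^2)^{m+1}\,dy.
$$
This exceeds $e^{\theta^2/2}$ for $\theta>0$. For $u>0$, the supremum defining $J_Q(u)$ is attained at some $\theta>0$, so $J_Q(u)<u^2/2$. By continuity, there is $\beta=\beta(m)\in(0,1)$ with
$$
J_Q(v)\le(1-\beta)v^2/2\qquad\text{for }v\in[1/2,1].\tag{A.4}
$$

Let $r=\min\{k-2,\lfloor\delta^{-2}\rfloor\}$. Give system 2 the gap $\delta$, give $r$ "middle" systems the gap 1, and give any remaining systems the gap $\sqrt k$. Let $F$ be the normal configuration with these means, and let $\boldsymbol\alpha$ be the output of a given $m$-moment rule on $F$.

Let $j$ be a middle system with the smallest share. Obtain $F'$ from $F$ by giving $Y_j$ the law $Q$. The rule also outputs $\boldsymbol\alpha$ on $F'$, and both configurations satisfy the regularity condition. Put $\ell=\max\{\ell_F(\boldsymbol\alpha),\ell_{F'}(\boldsymbol\alpha)\}$. We may assume $\ell\le1/2$.

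Let $\boldsymbol x$ be the multiple of $\boldsymbol\alpha$ with $\rho_{F'}(\boldsymbol x)=1$, so that $1/\rho^*_{F'}\ge(1-\ell)|\boldsymbol x|$. Let $g=G_2(\boldsymbol x)\ge1$, which is the same under $F$ and $F'$. Then $x_1,x_2\ge2g/\delta^2$ and $x_j\ge1/J_Q(1)\ge2$.

*Step 1: $|\boldsymbol x|$ is of order $\delta^{-2}$.* The vector with first coordinate $8/\delta^2$ and other coordinates $8/d_i^2$ has $\rho^G\ge2$. It is feasible for $F'$, because $J_Q(v)\ge v^2/4$ on $[0,1]$ by Lemma A.1. Its coordinates sum to at most $16/\delta^2+8r+8\le26/\delta^2$. Hence $|\boldsymbol x|\le52/\delta^2$.

*Step 2: efficiency under $F'$ forces $g$ to be near one.* Dividing $x_2$ by $g$ preserves feasibility for $F'$ and saves at least $2(g-1)/\delta^2$. The saving cannot exceed $\ell|\boldsymbol x|$, so $g\le1+26\ell$.

*Step 3: the middle systems are oversampled under $F$.* Multiply every middle coordinate of $\boldsymbol x$ by $1-\beta$. We claim that the result is feasible for $F$. Only the constraints of the middle systems need checking, so let $i$ be a middle system and let $u+v=1$ with $u,v\ge0$. If $v\ge1/2$, then (A.4) and $x_i\ge x_j$ give
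$$
x_1u^2/2+(1-\beta)x_iv^2/2\ge x_1u^2/2+x_jJ_Q(v)\ge1.
$$
If $v<1/2$, then $u>1/2\ge\delta$ and $x_1u^2/2\ge1$. This proves the claim, and hence $1/\rho_F^*\le|\boldsymbol x|-2\beta r$.

Since $\rho_F(\boldsymbol x)\le g$, the three steps give
$$
1-\ell\le\frac{\rho_F(\boldsymbol x)}{|\boldsymbol x|\rho_F^*}\le g\Big(1-\frac{2\beta r}{|\boldsymbol x|}\Big)\le1+26\ell-\frac{\beta r\delta^2}{26}.
$$
So $\ell\ge\beta r\delta^2/702$. Finally, $r\delta^2\ge\min\{1,k\delta^2\}/3$, which proves (ii).

*Part (i).* Take $\mathcal P=\mathcal B_b$ in Theorem 3(ii), so that $\gamma=\gamma^{(b)}$. Let $\kappa_k$ be the supremum of $\bar L/(\gamma\delta)$ over all gap vectors with $d_2=\delta$. It does not depend on $\delta$, because $\bar L$ is homogeneous of degree one in the gaps. A two-moment rule may choose its allocation separately for each mean vector. Hence (10) gives $\mathcal L_2=\gamma\kappa_k\delta+O(k\delta^2)$.

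We next bound $\kappa_k$ from above. With unit variances, $\lambda_jB_j=2/(3Md_j)$. Also $p_j=p_2\delta^2/d_j^2$, so $0\le A_j\le\delta/3$. By (4), $n_1+n_2\ge8/\delta^2$ and $n_j\ge2/d_j^2$. With $R=\sum_{j\ge3}1/d_j$, this gives
$$
M\ge\frac8{\delta^2}+\frac{2R^2}k\ge\frac{8R}{\sqrt k\,\delta}.
$$
Therefore
$$
\frac{\bar L}\gamma\le\frac{4(R+1/\delta)}{3M}+\frac\delta3\le\frac{\sqrt k\,\delta}6+\frac\delta2.
$$

For a lower bound when $k\ge4$, take $d_j=\sqrt k\,\delta/2$ for all $j\ge3$. The vector with $x_1=x_2=4/\delta^2$ and $x_j=8/((k-2)\delta^2)$ for $j\ge3$ has $\rho^G=1$. So $M\le16/\delta^2$. Since $\sum_{j\ge3}(1-\lambda_j)\ge k-3$,
$$
\frac{\bar L}\gamma\ge\frac{4(k-3)}{3Md_3}\ge\frac{(k-3)\delta}{6\sqrt k}.
$$
For $k=3$ we have $\kappa_3>0$, because each $\lambda_j<1$. Thus $|\kappa_k-\sqrt k/6|\le1/2$ and $\kappa_k\asymp\sqrt k$ for all $k\ge3$.

It follows that $\mathcal L_2\asymp\sqrt k\,\delta$ when $\sqrt k\,\delta$ is below a small constant. Above that constant, $1\ge\mathcal L_2\ge\mathcal L_3$, and $\mathcal L_3$ is bounded away from zero by (ii). $\square$

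**Proof of Proposition 2.** The first inequality holds because $\rho_F^*\le\rho_+$. For the second, fix $\boldsymbol\alpha$ and two admissible configurations $F$ and $F^+$. Let $j$ attain the minimum in $\rho_F(\boldsymbol\alpha)$. Let $\tilde F$ agree with $F$ on systems 1 and $j$, and with $F^+$ elsewhere. Then $\tilde F$ is admissible and $\rho_{\tilde F}(\boldsymbol\alpha)\le\rho_F(\boldsymbol\alpha)$.

Apply Lemma A.2 to $F^+$ and $\tilde F$, with $c_1=c_j=14b$ and all other $c_i=0$. This gives
$$
\frac{\rho_{\tilde F}(\boldsymbol\alpha)}{\rho^*_{\tilde F}}\le\rho_F(\boldsymbol\alpha)\big((\rho_{F^+}^*)^{-1/2}+20b\big)^2.
$$
Take the infimum over $F$ and $F^+$, and then the supremum over $\boldsymbol\alpha$. $\square$

## B. Proofs for Auxiliary Lemmas

**Proof of Lemma A.1.** The first bound is Bernstein's (see Boucheron et al. 2013, Chapter 2). Summing the exponential series with (1) gives $\Lambda(\theta)\le\theta^2/(2(1-b\theta))$ for $0\le\theta<1/b$. Taking $\theta=u/(1+bu)$ gives $J(u)\ge u^2/(2(1+bu))$. Hence
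$$
(2J(u))^{-1/2}\le\sqrt{1+bu}/u\le1/u+b/2.
$$

The remaining bound is trivial unless $u<1/(9b)$, so assume this. From $e^z\ge1+z+z^2/2+z^3/6$ and $\mathsf EY^3\ge-3b$, we get $\mathsf Ee^{\theta Y}\ge1+\theta^2(1-b\theta)/2$ for $\theta\ge0$. Since $\log(1+z)\ge z-z^2/2$ for $z\ge0$, we have for $0\le\theta\le4u$
$$
\Lambda(\theta)\ge\frac{\theta^2}2\Big(1-b\theta-\frac{\theta^2}4\Big)\ge\frac{a\theta^2}2,\qquad a=1-\frac{9bu}2\ge\frac12.
$$
In particular, $\Lambda(4u)\ge4u^2$. By convexity, $\Lambda(\theta)\ge\theta u$ for all $\theta\ge4u$. The supremum defining $J(u)$ may therefore be restricted to $[0,4u]$, and $J(u)\le u^2/(2a)$. Thus $(2J(u))^{-1/2}\ge a/u\ge1/u-9b$. $\square$

**Proof of Lemma A.2.** Let $\tilde x_i=(\sqrt{x_i}+c_i)^2$. Fix $u>0$ and put $z=J_i(u)^{-1/2}$. If $\tilde J_i(u)$ is finite, then $z+c_i>0$ and
$$
\big(\tilde x_i\tilde J_i(u)\big)^{1/2}\ge\frac{\sqrt{x_i}+c_i}{z+c_i}\ge\min\Big\{1,\frac{\sqrt{x_i}}z\Big\}.
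$$
Thus $\tilde x_i\tilde J_i(u)\ge\min\{1,x_iJ_i(u)\}$. This also holds trivially if $\tilde J_i(u)=\infty$ or $u=0$. Adding the inequalities for systems 1 and $j$ gives
$$
\tilde x_1\tilde J_1(u)+\tilde x_j\tilde J_j(v)\ge\min\{1,\ x_1J_1(u)+x_jJ_j(v)\},
$$
which proves feasibility.

Minkowski's inequality gives $|\tilde{\boldsymbol x}|^{1/2}\le|\boldsymbol x|^{1/2}+(\sum_ic_i^2)^{1/2}$, and the second claim follows from (3). The stated values of $c_i$ follow from Lemma A.1, because the normal law has $(2J(u))^{-1/2}=1/u$, and because $9\sqrt2<13$ and $9.5\sqrt2<14$. $\square$

**Proof of Lemma A.3.** Drop the index $j$ from $y_j$, $y_j'$ and $d_j$. Put
$$
V=\frac{\sigma_1^2}{x_1}+\frac{\sigma_j^2}{x_j}=\frac{d^2(y+y')}2,\qquad p=\frac y{y+y'},\qquad q=1-p.
$$
The conjugate of a sum of convex functions that are finite near zero is the infimal convolution of their conjugates (Rockafellar 1970, Theorem 16.4). The sign restrictions in (2) do not affect that convolution, because each conjugate is minimized at zero. Hence
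$$
G_j(\boldsymbol x)=\sup_{\zeta\ge0}\{\zeta d-x_1\Lambda_1(\zeta\sigma_1/x_1)-x_j\Lambda_j(\zeta\sigma_j/x_j)\}.
$$
Substituting $\zeta=\theta/V$ gives $G_j(\boldsymbol x)=\psi^*(d)/V$, where $\psi^*(d)=\sup_{\theta\ge0}\{\theta d-\psi(\theta)\}$ and
$$
\psi(\theta)=\frac{\sigma_1^2}p\Lambda_1\Big(\frac{p\theta}{\sigma_1}\Big)+\frac{\sigma_j^2}q\Lambda_j\Big(\frac{q\theta}{\sigma_j}\Big).
$$

By (1), $\Lambda_i(\theta)=\theta^2/2+\gamma_i\theta^3/6+O(\theta^4)$ on $[0,1/(2b)]$, uniformly over $\mathcal B_b$. So on that interval, uniformly in $p$,
$$
\psi(\theta)=\frac{\theta^2}2+\frac{g\theta^3}6+O(\theta^4),\qquad g=\frac{\gamma_1p^2}{\sigma_1}+\frac{\gamma_jq^2}{\sigma_j}.
$$
Let $d\le d_*$, a sufficiently small constant. Then $\psi(4d)\ge4d^2$, so by convexity the supremum in $\psi^*(d)$ may be restricted to $[0,4d]$. On that interval,
$$
\theta d-\psi(\theta)=\frac{d^2}2-\frac{gd^3}6-\frac{(\theta-d)^2}2+O\big(d^2|\theta-d|+d^4\big).
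$$
Hence $\psi^*(d)=d^2/2-gd^3/6+O(d^4)$, and so
$$
\frac1{\psi^*(d)}=\frac2{d^2}+\frac{2g}{3d}+O(1).
$$
This last estimate also holds for $d>d_*$, because $\psi^*$ is nondecreasing and every term is then bounded. Multiplying by $V$,
$$
\frac1{G_j(\boldsymbol x)}=(y+y')+\frac d3(y+y')g+O\big(d^2(y+y')\big).
$$
Finally,
$$
(y+y')g=\frac{\gamma_1y^3/\sigma_1+\gamma_jy'^3/\sigma_j}{(y+y')^2}.
$$
This function has bounded partial derivatives on $(0,\infty)^2$, and it equals $3e_j/d$ at $(y,y')=(p_j,q_j)$. The lemma follows. $\square$

**Proof of Lemma A.4.** The vector $2\boldsymbol x$ is feasible for $F$, and
$$
(\sqrt{2x_i}+13b)^2\le(2+169b^2)(x_i+1).
$$
Lemma A.2 therefore gives $\rho^G(\boldsymbol x+\mathbf 1)\ge1/C$. Replacing $\boldsymbol x$ by $\boldsymbol x+\mathbf 1$ raises the left side of the claimed inequality by at most $k$. So it suffices to prove the claim for vectors with $\rho^G(\boldsymbol x)\ge1/C$, that is, with $y_j+y_j'\le C$ for all $j$.

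Let $D_i=(x_i-n_i)^2/x_i$ and $D=\sum_{i=1}^kD_i$. By (A.1),
$$
|\boldsymbol x|+\sum_{j\ge2}w_j(y_j+y_j')=\sum_{i=1}^k\Big(x_i+\frac{n_i^2}{x_i}\Big)=2M+D.
$$
Direct calculation gives $(y_j-p_j)^2=y_jp_jD_1/n_1$ and $(y_j'-q_j)^2=y_j'D_j/w_j$. Using (A.1) again,
$$
\sum_{j\ge2}w_j\big\{(y_j-p_j)^2+(y_j'-q_j)^2\big\}\le CD.
$$

Apply Lemma A.3 to $F^j$, multiply by $w_j$, and sum over $j$. Since $\sum_jw_jd_j^2\le Ck$, the Cauchy–Schwarz inequality bounds the total error by $C\sqrt{kD}+Ck$. The left side of the claim is thus at least $2M+D-C\sqrt{kD}-Ck$. Minimizing over $D\ge0$ completes the proof. $\square$

**Proof of Lemma A.5.** We choose constants in the order $C_1$, then $d_0$ and $\eta_0$, then $C_0$. Given $C_1$, take $d_0\le1/C_1$ and $\eta_0$ such that
$$
(K+1)(d_0+\eta_0)\le\frac1{2(1+s)}.
$$

*Systems with $d_j\le d_0$.* Put $\tau=h_j+C_1d_j^2$. Then $|\tau|\le(K+1)(d_j+\eta)\le q_j/2$. Consider a vector $\boldsymbol x'$ with $x_1'=n_1$ and $x_j'=n_j+w_j\tau$. For this vector,
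$$
y_j=p_j,\qquad y_j'=\frac{q_j}{1+\tau/q_j}=q_j-\tau+O(\tau^2).
$$
Lemma A.3 gives
$$
1/G_j(\boldsymbol x')\le1-\tau+e_j+C_2(d_j^2+\eta^2),
$$
where $C_2$ does not depend on $C_1$. Choose $C_1=C_2$. The right side is then $1+e_j-h_j+C_2\eta^2$. Since $w_jd_j^2\le C$, a large enough $C_0$ ensures $x_1\ge x_1'$ and $x_j\ge x_j'$. By monotonicity, the same bound holds for $1/G_j(\boldsymbol x)$.

*Systems with $d_j>d_0$.* In (2), at least one of $u$ and $v$ is at least $u_0=d_0/(2s)$. By Lemma A.1,
$$
G_j(\boldsymbol x)\ge\frac{C_0u_0^2}{2(1+bu_0)},
$$
which is at least 2 for large $C_0$.

*Size of $\boldsymbol x$.* If $d_j\le d_0$, then $n_j+w_jh_j=w_j(q_j+h_j)>0$, so taking the positive part has no effect. If $d_j>d_0$, taking the positive part adds at most $w_j|h_j|\le C$. Hence
$$
|\boldsymbol x|\le M+\sum_jw_jh_j+Ck=M(1+\bar h+C\eta^2).\qquad\square
$$
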